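# Weight Response Determines the Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical clustering algorithms can be sorted by their response to weighted data. Single-linkage and complete-linkage ignore weights, average-linkage responds to them on some data sets, and Ward's method responds on all of them. This describes a few familiar algorithms, but it does not tell a user what else lies in each category.

We prove the converse. Consider the scale-invariant algorithms, given by a continuous linkage function, for which two mutual nearest neighbours can be replaced by one weighted point. Among these, the weight-robust algorithms are exactly single-linkage and complete-linkage, and the weight-considering ones are exactly the power-mean versions of average-linkage. The weight-sensitive ones that favour no dendrogram on structureless data are exactly the power versions of Ward's method and one new family, which we call moat-linkage. Uniqueness theorems for average-linkage and for Ward's method follow. No formula for the linkage is assumed, and the characterizing properties refer only to the output trees.

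## 1 Introduction

A user who needs a hierarchical clustering usually chooses among four methods: single-linkage, complete-linkage, average-linkage and Ward's method. Yet any measure of the distance between two clusters defines an agglomerative algorithm. Is the short list an accident of history, or is it forced by something that users want?

The property-based approach to "the user's dilemma" is meant to answer such questions. Its strongest results are uniqueness theorems, in which a few requirements on input-output behaviour leave only one algorithm. Among linkage methods, these theorems have mostly led to single-linkage. We know of none that leads to average-linkage or to Ward's method.

Ackerman, Ben-David, Brânzei and Loker [2] found a simple way to tell these methods apart. They gave each point a weight, standing for a number of duplicates, and asked whether the weights can change the output. An algorithm is *weight robust* if they never can, *weight sensitive* if they always can, and *weight considering* otherwise. They placed single-linkage and complete-linkage in the first category, Ward's method in the second and average-linkage in the third. They also asked for further properties that would complete the choice of an algorithm.

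We show that the main missing property comes from the weighted setting itself. That setting rests on the principle that duplicates can be replaced by one weighted point. We extend the principle from duplicates to mutual nearest neighbours, and call algorithms that obey it *aggregating*. In practice this lets a user summarize part of the data, discard the original points and continue.

For scale-invariant, aggregating, linkage-based algorithms, the three categories all but identify the algorithm. A user who wants weights ignored has exactly two options. A user who wants them considered must use average-linkage, with only an exponent left to choose. For weight-sensitive algorithms we add one requirement, that no dendrogram be excluded when all points are alike. This leaves Ward's method, again with an exponent, and a family of weight-sensitive relatives of single-linkage. If points of vanishing weight are to have no influence, only Ward's method remains in this category.

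### 1.1 Related Work

The three categories are from [2]. They refine the point proportion admissibility of Fisher and Van Ness [13]. The requirement that weightless points have no influence goes back to Wright [26].

The class of linkage-based algorithms was characterized in [1, 3], and we work inside that class. Single-linkage has several characterizations [5, 7, 16]. Chen and Van Ness [8] singled out single-linkage and complete-linkage by invariance under monotone transformations, within the parametric family of update formulas of Lance and Williams [18]. We assume neither that invariance nor a parametric form.

Two works on general update formulas are closest to ours. Müllner [19] proved that mutual nearest neighbours can be merged in any order, as in the nearest-neighbour chain algorithm [20], when the formula is reducible in the sense of Bruynooghe [6] and disjoint merges commute. Our Lemma 1 uses this kind of argument, and our main theorem goes in the opposite direction. Dreveton, Grossglauser, Kuroda and Thiran [11] characterized the formulas that recover all strictly separated clusters. Their conditions hold equally for single-, complete- and average-linkage, so they do not identify an algorithm. Recent work [17] shows that hierarchical versions of Kleinberg's axioms are compatible.

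Two of the three families in our theorem have been proposed as generalizations of classical methods: power-mean linkage [4, 12], and Ward's method [25] applied to powers of the distance [23]. We have not seen the third family before. It borrows the picture of growing moats from Goemans and Williamson [14].

The proofs adapt two classical ideas. Lemma 9 follows the Kolmogorov–Nagumo–de Finetti treatment of means (see [15, 21]), and Lemma 15 uses the translation numbers of Poincaré and Hölder.

## 2 Preliminaries

A *weighted data set* $(w[X],d)$ consists of a finite set $X$, a weight function $w:X\to(0,\infty)$, and a symmetric function $d:X\times X\to[0,\infty)$ with $d(x,x)=0$. As in [2], there is no triangle inequality. We allow distinct points to have dissimilarity zero. Write $w(A)=\sum_{x\in A}w(x)$.

A *dendrogram* is a rooted binary tree with leaf set $X$. We identify it with its set of clusters, so it carries no heights.

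**Definition 1 (Linkage Function).** A *linkage function* assigns a real number $\ell(A,B)=\ell(B,A)$ to disjoint non-empty sets of weighted points. It depends only on $w$ and $d$ on $A\cup B$, and not on the names of the points. It satisfies the following conditions.

- **(L1)** $\ell(A,B)$ is continuous in $w$ and $d$.
- **(L2)** It strictly increases when all dissimilarities between $A$ and $B$ strictly increase and the other data stay fixed.
- **(L3)** It tends to infinity when all dissimilarities between $A$ and $B$ do and the other data stay fixed.

Versions of (L2) and (L3) are part of the definition in [3]. Continuity is an additional assumption. We write $x$ for $\{x\}$ inside $\ell$.

A *run* starts from singletons and repeatedly merges two clusters of least linkage, breaking ties arbitrarily. The *linkage-based algorithm* $\mathcal A$ of $\ell$ maps a data set to the set $\mathcal A(w[X],d)$ of dendrograms of all runs. We call these its *outputs*. Two algorithms are the same if they always have the same outputs.

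**Definition 2 (Weight Response, after [2]).** Consider the pairs $(X,d)$ with $|X|>2$ and positive dissimilarities between distinct points. An algorithm is *weight robust* if $\mathcal A(w[X],d)$ depends on $w$ for none of them. It is *weight sensitive* if it depends on $w$ for all of them. Otherwise it is *weight considering*.

Finally, $M_p$ denotes the weighted power mean. For two values,
$$M_p(s,t;a,b)=\Big(\frac{as^p+bt^p}{a+b}\Big)^{1/p}.$$
As usual, $M_0$ is the weighted geometric mean, $M_{-\infty}=\min$ and $M_\infty=\max$. Zero values are handled by continuity.

## 3 Basic Properties

### 3.1 Aggregating Algorithms

A pair $\{x,y\}$ is *reciprocal* if, for every other point $v$, some output on the three points $x,y,v$ contains $\{x,y\}$. For a linkage-based algorithm this says that $\ell(x,y)\le\min(\ell(x,v),\ell(y,v))$ for all other $v$.

To *contract* a pair by a rule $\delta$, replace $x$ and $y$ with a point $m$ of weight $w(x)+w(y)$, and set
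$$d(m,v)=\delta\big(d(x,v),d(y,v),d(x,y);\,w(x),w(y),w(v)\big)\ge0 .$$

**Definition 3 (Aggregating).** An algorithm is *aggregating* if there is a rule $\delta$ with the following two properties.

1. For every reciprocal pair $\{x,y\}$, the outputs that contain $\{x,y\}$ are exactly the outputs on the contracted data, with the leaf $m$ expanded into $\{x,y\}$.
2. Contracting duplicates changes only the weight: $\delta(s,s,0;a,b,c)=s$.

Nothing else is assumed about $\delta$.

### 3.2 Scale Invariance and Impartiality

**Definition 4 (Scale Invariant).** An algorithm is *scale invariant* if its outputs do not change when all dissimilarities, or all weights, are multiplied by a positive constant.

**Definition 5 (Impartial).** An algorithm is *impartial* if every dendrogram is an output when all weights and all dissimilarities between distinct points equal $1$.

Impartiality is the algorithmic counterpart of Dasgupta's observation that his objective gives all trees the same cost on a clique [10]. Cohen-Addad et al. [9] made this a condition on objectives.

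### 3.3 The Classification

Three families of algorithms appear in the theorem.

**$p$-average-linkage**, for $-\infty\le p\le\infty$. Here $\ell(A,B)$ is the power mean $M_p$ of the values $d(x,y)$, for $x\in A$ and $y\in B$, with weights $w(x)w(y)$. The cases $p=-\infty,1,\infty$ are single-, average- and complete-linkage.

**$p$-Ward**, for $0<p<\infty$. Let $\mu(A,B)$ be the weighted average of $d(x,y)^p$ over $A\times B$. Then
$$\ell(A,B)=\frac{w(A)w(B)}{w(A)+w(B)}\big(2\mu(A,B)-\mu(A,A)-\mu(B,B)\big).$$
This is Ward's method when $d^p$ is squared Euclidean distance.

**$(p,\kappa)$-moat-linkage**, for $0<p,\kappa<\infty$. Put $f(a)=1/(2a^\kappa)$. Every point $x$ has a radius $\rho_x(t)$. Points $x,y$ *touch* at time $t$ if $\rho_x(t)+\rho_y(t)\ge d(x,y)^p$. Let $G_x(t)$ be the connected component of $x$ under touching. The radii obey
$$\rho_x(t)=\int_0^t f\big(w(G_x(\tau))\big)\,d\tau, \tag{1}$$
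so heavier components grow more slowly. Touching is permanent, and the radii are linear between the finitely many times at which components merge. Hence (1) has a unique solution. To define $\ell(A,B)$, run this process separately on $A$ and on $B$, and take the first time at which a point of $A$ touches a point of $B$.

**Theorem 3.1.** *Let $\mathcal A$ be a scale-invariant, aggregating, linkage-based algorithm.*

1. *$\mathcal A$ is weight robust if and only if it is single-linkage or complete-linkage.*
2. *$\mathcal A$ is weight considering if and only if it is $p$-average-linkage for a finite $p$.*
3. *$\mathcal A$ is weight sensitive and impartial if and only if it is $p$-Ward or $(p,\kappa)$-moat-linkage for some $p,\kappa>0$.*

*All the algorithms named are linkage-based, scale invariant, aggregating and impartial.*

| | **Complete list** | **Those ignoring negligible points** |
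|---|---|---|
| **Weight sensitive** (and impartial) | $p$-Ward, $(p,\kappa)$-moat-linkage | $p$-Ward |
| **Weight considering** | $p$-average-linkage, $p$ finite | all |
| **Weight robust** | single-linkage, complete-linkage | none |

*Table 1: The scale-invariant, aggregating, linkage-based algorithms. The last column is proved in Section 7.*

Section 4 verifies the properties for the three families. Section 5 turns the properties into equations for $\delta$, and Section 6 solves them.

## 4 Algorithms that Satisfy the Properties

### 4.1 Average-Linkage and Ward's Method

**Lemma 1.** *$p$-average-linkage and $p$-Ward are linkage-based, scale invariant, impartial and aggregating. Their rules are, respectively, $\delta=M_p(s,t;a,b)$ and*
$$\delta(s,t,z;a,b,c)^p=\frac{as^p+bt^p}{a+b}-\frac{ab}{(a+b)^2}z^p. \tag{2}$$

*Proof.* Conditions (L1)–(L3) and scale invariance are immediate. Let $A,B,C$ be disjoint, with weights $a,b,c$. Expanding the definitions shows that $\ell(A\cup B,C)$ equals, respectively,
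$$M_p\big(\ell(A,C),\ell(B,C);a,b\big)\qquad\text{and}\qquad\frac{(a+c)\ell(A,C)+(b+c)\ell(B,C)-c\,\ell(A,B)}{a+b+c}.$$
Both recurrences keep equal linkages equal, which gives impartiality. Both also give
$$\ell(A\cup B,C)\ge\min\big(\ell(A,C),\ell(B,C)\big)\quad\text{whenever }\ell(A,B)\text{ is at most this minimum.} \tag{3}$$

Let $\{x,y\}$ be reciprocal and put $h=\ell(x,y)$. The stated rules give $\ell(m,v)=\ell(\{x,y\},v)\ge h\ge0$, so in particular (2) is non-negative. By the recurrences, contraction preserves all linkages between clusters that do not separate $x$ from $y$. By (3), merges of linkage at most $h$ among the other points keep all linkages from $x$, $y$ and $m$ to the resulting clusters at least $h$.

Take a run on $X$ that merges $x$ with $y$. Its earlier merges have linkage at most $h$, so they are also legal on the contracted data. Its later merges are legal there because the linkages agree.

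Conversely, take a run on the contracted data. Its initial merges of linkage below $h$ do not involve $m$, and they are legal on $X$. After them every linkage is at least $h$. We may therefore merge $x$ with $y$ and follow the rest of the run. ∎

### 4.2 Moat-Linkage

**Lemma 2.** *Moat-linkage is linkage-based, scale invariant, impartial and aggregating. Its rule is*
$$\delta^p=\min\big(s^p-hf(a),\,t^p-hf(b)\big)+hf(a+b),\qquad h=\frac{z^p}{f(a)+f(b)}. \tag{4}$$

*Proof.* Conditions (L2), (L3) and scale invariance are clear. For (L1), take a convergent sequence of data sets. The slopes of the radii lie in a fixed compact subset of $(0,\infty)$, so every subsequence has a further subsequence on which the radii converge locally uniformly. In the limit, $\rho_x(t)+\rho_y(t)=d(x,y)^p$ holds for at most one $t$ per pair. At all other times the touching relations converge. By dominated convergence the limit solves (1). Thus the radii depend continuously on the data. Their slopes are bounded below, so $\ell$ does too.

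Let $T(x,y)$ be the time at which $x$ and $y$ first touch in the process on all of $X$. Given a partition of $X$, let $t_0$ be the least value of $T$ between different parts. Up to time $t_0$, each part evolves as it would alone. Hence $\ell(A,B)\ge t_0$ for any two parts, with equality exactly when $T(x,y)=t_0$ for some $x\in A$ and $y\in B$. So moat-linkage on $(w[X],d)$ is single-linkage on $T$. This gives impartiality.

Now let $\{x,y\}$ be reciprocal, with weights $a,b$ and linkage $h$. Since $\rho_v(t)\le tf(w(v))$ for every $v$, neither $x$ nor $y$ touches another point before time $h$, and $T(x,y)=h$.

Contract by (4). Then $d(m,v)^p\ge h\big(f(a+b)+f(w(v))\big)$ for all other $v$. Keep the other radii, put $\rho_m(t)=tf(a+b)$ for $t\le h$, and for $t\ge h$ put
$$\rho_m(t)-hf(a+b)=\rho_x(t)-hf(a)=\rho_y(t)-hf(b).$$
Then $m$ touches $v$ exactly when $x$ or $y$ does, so these radii solve (1) on the contracted data. Consequently $T(m,v)=\min(T(x,v),T(y,v))$, and the other values of $T$ are unchanged. The pair is reciprocal for single-linkage on $T$, and single-linkage is aggregating by Lemma 1. ∎

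## 5 From Outputs to Equations

In this section and the next, $\mathcal A$ is a scale-invariant, aggregating, linkage-based algorithm.

We will often add an auxiliary point $q$ that is *far* from a set $Y$. This means that its linkage to every non-empty subset of $Y$ exceeds the finitely many values with which it is compared. Condition (L3) makes this possible.

### 5.1 Measuring Linkages

**Lemma 3.** *After composing $\ell$ with an increasing homeomorphism of $\mathbb R$, we have*
$$\ell(x,y)=\frac{d(x,y)}{r(w(x),w(y))},$$
*where $r$ is positive, continuous and symmetric, $r(1,1)=1$, and $r(\beta a,\beta b)=\beta^{-\sigma}r(a,b)$ for some real $\sigma$.*

*Proof.* Let $L(s;a,b)$ be the linkage of points of weights $a,b$ at dissimilarity $s$. Take three points of weights $a,b,c$, with the first far from the third. The outputs reveal the sign of $L(s;a,b)-L(t;b,c)$. So this sign is unchanged by scaling $(s,t)$ or $(a,b,c)$.

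If $L(0;a,b)<L(0;b,c)$, then $L(s;a,b)<L(0;b,c)$ for small $s>0$. By scaling this holds for all $s$, contradicting (L3). By symmetry, $L(0;a,b)=L(0;b,1)=L(0;1,1)$.

Normalize $\ell$ so that $L(s;1,1)=s$. Scaling an equality $L(1;b,1)=L(t;1,1)$ shows that $L(s;b,1)$ is linear in $s$. Scaling an equality $L(1;a,b)=L(t;b,1)$ then shows that $L(s;a,b)$ is linear in $s$. This defines $r$.

Scaling the weights in the same equalities gives $r(\beta a,\beta b)=r(\beta,\beta)\,r(a,b)$. So $r(\beta,\beta)$ is continuous and multiplicative, and hence a power of $\beta$. ∎

We keep this normalization. The first merge of a run is a reciprocal pair. By induction, the outputs are therefore exactly the dendrograms obtained by successively contracting reciprocal pairs. In particular, **$r$ and $\delta$ determine the algorithm.**

Call $(s,t,z;a,b)$ *admissible for $c$* if
$$\frac{z}{r(a,b)}\le\min\Big(\frac{s}{r(a,c)},\frac{t}{r(b,c)}\Big).$$
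The rule $\delta$ is used only on admissible arguments, and all statements about it refer to these.

**Lemma 4.** *If a reciprocal pair $\{x,y\}$ is contracted to $m$, then for every other $v$,*
$$\ell(m,v)=\ell(\{x,y\},v)\ge\min\big(\ell(x,v),\ell(y,v)\big). \tag{5}$$
*The rule $\delta$ is continuous, and symmetric under exchanging $(s,a)$ with $(t,b)$. It is non-decreasing in $s$ and in $t$, and it strictly increases when both do. Moreover,*
$$\delta(\alpha s,\alpha t,\alpha z;\beta a,\beta b,\beta c)=\alpha\,\delta(s,t,z;a,b,c).$$

*Proof.* Work on the points $x,y,v$. Put $H=\ell(\{x,y\},v)$ and $K=\min(\ell(x,v),\ell(y,v))$. To prove $H\ge K$, we may assume by continuity that $\ell(x,y)<K$.

Suppose $H<K$. Add $q$, far from $\{x,y\}$, with $\max(\ell(x,y),H)<\ell(v,q)<K$. Then $\{v,q\}$ is reciprocal, so some output contains it. But every run forms $\{x,y\}$ and then $\{x,y,v\}$. This contradiction proves the inequality.

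For the equality, add $q$ of weight $w(x)+w(y)$, far from $\{x,y\}$, and consider the outputs that contain $\{x,y\}$.

- If $\ell(v,q)>H$, they all contain $\{x,y,v\}$. On the contracted data this gives $\ell(m,v)\le\ell(v,q)$.
- If $\ell(v,q)<H$, they all contain $\{v,q\}$. This gives $\ell(m,v)\ge\ell(v,q)$.

Since $\ell(v,q)$ can be any non-negative number, $\ell(m,v)=H$. Continuity, symmetry and monotonicity of $\delta$ now follow from Definition 1. Finally, $\delta$ is the value of $d(v,q)$ at which the outputs switch between these two cases. Scale invariance therefore gives the last identity. ∎

By (5), a contraction keeps disjoint reciprocal pairs reciprocal, and it keeps far points far.

### 5.2 Order of Contractions

**Lemma 5.**

1. *Contractions of two disjoint reciprocal pairs commute.*
2. *In a data set $\{x,y,v,o\}$, suppose that two successive reciprocal contractions reduce $\{x,y,v\}$ to one point. The linkage of that point to $o$ is $\ell(\{x,y,v\},o)$. In particular, it does not depend on which pair was contracted first.*

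*Proof.* (1) Let $\{x,y\}$ contract to $m$, and $\{v,v'\}$ to $m'$. Only $d(m,m')$ is in question, so we may assume there are no other points. Add $q$, far from $\{x,y\}$. Give it the weight of $m$, and the dissimilarities that $m$ has to $v$ and $v'$ when $\{x,y\}$ is contracted first. Both pairs stay reciprocal by (5).

The two orders give two data sets on $\{m,m',q\}$. They have the same value of $d(m',q)$, and by Definition 3 they have the same outputs. When $\{x,y\}$ is contracted first, $d(m,m')=d(m',q)$, so both $\{m,m'\}$ and $\{m',q\}$ occur in outputs. The same must hold in the other order, which forces the same value of $d(m,m')$.

(2) Say $\{x,y\}$ is contracted first, and let $H$ be the final linkage. By (5),
$$\ell(x,y)\le\ell(\{x,y\},v)\le H.$$
Raising the three dissimilarities to $o$ preserves the hypothesis and strictly raises $H$. By continuity, we may assume that the second inequality is strict.

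Add $q$, far from $\{x,y,v\}$, with $\ell(o,q)=H$. After the two contractions there is a tie. So among the outputs containing $\{x,y\}$ and $\{x,y,v\}$, one contains $\{x,y,v,o\}$ and another contains $\{o,q\}$.

A run producing the first shows that $\ell(\{x,y,v\},o)\le H$. In a run producing the second, $o$ and $q$ merge only after $\{x,y,v\}$ has formed, because the two merges forming it have linkage below $H$. So $H\le\ell(\{x,y,v\},o)$. ∎

**Lemma 6.** *We have $r(na,c)\le r(a,c)$ for all positive integers $n$, and $\sigma\ge0$. If $\sigma=0$, then $r\equiv1$. The value $\delta(s,t,z;a,b,c)$ is the same for all $c$ for which the arguments are admissible.*

*Proof.* Applying (5) to duplicates gives $r(a+b,c)\le\max(r(a,c),r(b,c))$. By induction $r(na,c)\le r(a,c)$, and so
$$n^{-\sigma}r(a,c)=r(na,nc)\le r(na,c)\le r(a,c).$$
Thus $\sigma\ge0$. If $\sigma=0$, then $r$ is unchanged when either argument is multiplied by a positive rational. By continuity $r\equiv1$.

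Arguments admissible for $c$ are also admissible for $nc$. Apply Lemma 5(1) with duplicates of weights $nc$ and $c$ as the second pair. By induction, $\delta$ has the same value at $c$ and at $(n+1)c$. So it has the same value at any two admissible weights with rational ratio. For two arbitrary admissible weights, raise $s$ and $t$ slightly to make admissibility strict, and use continuity. ∎

From now on we write $\delta(s,t,z;a,b)$.

### 5.3 Weight Sensitivity and Impartiality

**Lemma 7.** *$\mathcal A$ is weight sensitive if and only if $\sigma>0$.*

*Proof.* If $\sigma=0$, then $r\equiv1$, and outputs on three points do not depend on the weights.

Let $\sigma>0$. Fix $(X,d)$ as in Definition 2 and any dendrogram $\mathcal D$ of $X$. It suffices to find weights for which $\mathcal D$ is not an output.

**Case 1:** $\inf_{W\ge1}r(W,1)=0$. Choose a pair that is not a cluster of $\mathcal D$. Give its points weight $1$ and all others weight $W$. The linkage of any other pair is its dissimilarity times $1/r(W,1)$ or $W^\sigma$. For a suitable large $W$, the chosen pair is merged first in every run.

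**Case 2:** $\inf_{W\ge1}r(W,1)>0$. Choose a cluster $\{x,y\}$ of $\mathcal D$. Give its points weight $W$ and all others weight $1$. Suppose $\mathcal D$ is obtained by reciprocal contractions. When $\{x,y\}$ is contracted, there is another point $v$, of integer weight $j\le|X|$.

By Lemma 6, $d(x,v)$ then belongs to a finite set that does not depend on $W$. So $\ell(x,v)=j^\sigma d(x,v)/r(W/j,1)$ stays bounded as $W\to\infty$. But $\ell(x,y)=W^\sigma d(x,y)\to\infty$, so the pair is not reciprocal for large $W$. ∎

**Lemma 8.** *If $\mathcal A$ is impartial, then for all $a,b,c>0$,*
$$\delta\big(r(a,c),r(b,c),r(a,b);a,b\big)=r(a+b,c). \tag{6}$$

*Proof.* Call a data set *flat* if every dendrogram is an output. On a flat data set all pairs have the same linkage, because each pair is the only two-point cluster of some dendrogram, and so can be merged first. Every pair is then reciprocal, and contracting any pair leaves a flat data set.

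Let $a,b,c$ be positive integers. Start from the data set of Definition 5 on $a+b+c+2$ points. Contract it to five points of weights $a,b,c,1,1$, and then contract the first two of these. All linkages stay equal to that of the two untouched points, which is $1$. This gives (6) for integers. Homogeneity and continuity give the rest. ∎

### 5.4 Contraction at Dissimilarity Zero

Put $M(s,t;a,b)=\delta(s,t,0;a,b)$, and abbreviate $M(s,t;1,1)$ to $M(s,t)$.

We use Theorems 83 and 84 of [15]. They concern weighted means of the form $\varphi^{-1}(\sum_i q_i\varphi(s_i))$, with $\varphi$ continuous and strictly monotone. Such a mean determines $\varphi$ up to an affine map. If it is defined on $(0,\infty)$ and is homogeneous, then it is $M_p$ for a finite $p$.

**Lemma 9.** *$M=M_p$ for some $-\infty\le p\le\infty$.*

*Proof.* Define $(s,a)\oplus(t,b)=(M(s,t;a,b),a+b)$. This operation is commutative. It is associative by Lemma 5(2), applied to three points at mutual dissimilarity zero. Also $M(s,s;a,b)=s$, so $M(s,t;a,b)$ lies between $s$ and $t$. By continuity, it suffices to consider $s,t>0$.

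Say that $s$ *absorbs* $t$ if $M(s,t;a,b)=s$ for some $a,b$. Then $(s,a)\oplus(t,nb)=(s,a+nb)$ by induction. Adding weight at $s$ and rescaling shows that $M(s,t;a',b')=s$ for all $a',b'$. If moreover $t$ absorbs $t'$, then
$$(s,2)\oplus(t',1)=(s,1)\oplus(t,1)\oplus(t',1)=(s,1)\oplus(t,2)=(s,3),$$
so $s$ absorbs $t'$.

Suppose some $s$ absorbs $\lambda s$ with $\lambda\ne1$. By homogeneity and transitivity, every $s$ absorbs every $\lambda^ns$. By monotonicity it absorbs everything in between. So $M=\min$ if $\lambda>1$, and $M=\max$ if $\lambda<1$.

Otherwise $M$ lies strictly between its arguments whenever they differ. Fix $s<t$. Put $\psi(0)=s$, $\psi(1)=t$, and $\psi(\theta)=M(s,t;1-\theta,\theta)$ for $0<\theta<1$. Associativity gives
$$M\big(\psi(\theta),\psi(\theta');a,b\big)=\psi\Big(\frac{a\theta+b\theta'}{a+b}\Big).$$
Taking $\theta'=1$ shows that $\psi$ is strictly increasing. It is continuous on $(0,1)$. Its limit $\lambda$ at $0$ satisfies $\lambda=M(s,\lambda)$, so $\lambda=s$. The same argument applies at $1$.

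Thus on $[s,t]$ the mean $M$ has the above form, with $\varphi=\psi^{-1}$. These functions agree up to affine maps on nested intervals, so they combine into one $\varphi$ on $(0,\infty)$. Since $M$ is homogeneous, it is a power mean. ∎

We also record Lemma 5(1) for a second pair with equal weights $c$ and dissimilarity zero:
$$\delta\big(M(s,s'),M(t,t'),z;a,b\big)=M\big(\delta(s,t,z;a,b),\,\delta(s',t',z;a,b)\big). \tag{7}$$
This holds whenever both tuples on the right are admissible for the same $c$.

## 6 Identifying the Algorithms

We consider separately the three possibilities in Lemma 9: a finite exponent, the maximum and the minimum.

### 6.1 Average-Linkage and Ward's Method

**Lemma 10.** *Let $M=M_p$ with $p$ finite. If $\sigma=0$, then $\mathcal A$ is $p$-average-linkage. If $\sigma>0$ and $\mathcal A$ is impartial, then $p>0$ and $\mathcal A$ is $p$-Ward.*

*Proof.* Let $\varphi(s)=s^p$, or $\log s$ if $p=0$. Fix $a,b$ and take $z=1$. The pairs $(s,t)$ admissible for a given $c$ form a quadrant, on which $\delta>0$ by (5).

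By (7), $\varphi(\delta)$ preserves midpoints as a function of $(\varphi(s),\varphi(t))$ on this quadrant. It is continuous, so it is affine there. Any two such quadrants overlap in an open set. Hence, on all of them,
$$\varphi\big(\delta(s,t,1;a,b)\big)=\alpha\varphi(s)+\beta\varphi(t)+\gamma,$$
with $\alpha,\beta,\gamma$ depending only on $a,b$. By homogeneity, for $z>0$,
$$\delta^p=\alpha s^p+\beta t^p+\gamma z^p\quad(p\ne0),$$
$$\log\delta=\alpha\log s+\beta\log t+(1-\alpha-\beta)\log z+\gamma\quad(p=0).$$
As $z\to0$, $\delta$ tends to $M_p(s,t;a,b)$. So $\alpha=a/(a+b)$ and $\beta=b/(a+b)$, and $\gamma=0$ if $p\le0$.

Suppose $p>0$. The function $\gamma(a,b)$ is symmetric and is unchanged by scaling. Take points $1,2,3$ of weights $a,b,c$, and write $D_{ij}=d(i,j)^p$. Add a far point $o$ with $d(i,o)^p=R$ for all $i$. If $\{1,2\}$ is reciprocal, contract it, and then contract the result with $3$. The $p$-th power of the final dissimilarity to $o$ is
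$$R+\frac{a+b}{a+b+c}\,\gamma(a,b)D_{12}+\gamma(a+b,c)\Big(\frac{aD_{13}+bD_{23}}{a+b}+\gamma(a,b)D_{12}\Big). \tag{8}$$
If $\{2,3\}$ is also reciprocal, Lemma 5(2) says that (8) is unchanged by exchanging points $1$ and $3$.

First take $D_{12}=D_{23}=0$ and $D_{13}=1$. This gives
$$\frac{\gamma(a+b,c)}{(a+b)c}=\frac{\gamma(a,b+c)}{a(b+c)}.$$
So $\gamma(a,b)/(ab)$ depends only on $a+b$. By scaling, $\gamma(a,b)=\theta ab/(a+b)^2$ for a constant $\theta$. Expression (8) becomes
$$R+\frac{\theta}{(a+b+c)^2}\Big(abD_{12}+acD_{13}+bcD_{23}+(1+\theta)\,abc\,\frac{D_{12}}{a+b}\Big).$$

Next take all three linkages equal to $1$. If $\theta\notin\{0,-1\}$, the symmetry gives $r(a,b)^p/(a+b)=r(b,c)^p/(b+c)$ for all $a,b,c$. Then $r(a,b)^p=(a+b)/2$, contradicting $\sigma\ge0$.

So for every finite $p$, either $\delta=M_p$, or $p>0$ and $\delta$ is the rule (2).

Let $\sigma=0$, so that $r\equiv1$. The rule (2) gives $\delta(1,1,1;1,1)<1$, contrary to (5). So $\delta=M_p$, and $\mathcal A$ is $p$-average-linkage.

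Let $\sigma>0$ and let $\mathcal A$ be impartial. If $\delta=M_p$, then (6) gives $r(2a,c)=r(a,c)$, and hence $r(2,2)=1$, a contradiction. So $\delta$ is the rule (2). Equation (6) now determines $r$ on integers from $r(1,1)=1$, by induction on the sum of the arguments. The function with $r(a,b)^p=\frac12(\frac1a+\frac1b)$ satisfies this recursion. By homogeneity and continuity it equals $r$ everywhere, and $\mathcal A$ is $p$-Ward. ∎

### 6.2 Complete-Linkage

**Lemma 11.** *Let $M=\max$. If $\sigma=0$, or if $\mathcal A$ is impartial, then $\mathcal A$ is complete-linkage.*

*Proof.* Let $(s,t,z;a,b)$ be strictly admissible for $c$, with $s\ge t$. Take points $1,2,3$ of weights $a,e,b$, with $d(1,2)=d(2,3)=0$ and $d(1,3)=z$. Add a point of weight $c$ at dissimilarities $s,s,t$ from them. For small $e$, Lemma 5(2) gives
$$\delta(s,t,z;a+e,b)=\delta(s,s,z;a,b+e). \tag{9}$$
Let $e\to0$. By continuity and symmetry, for all admissible arguments, $\delta$ is unchanged when both $s$ and $t$ are replaced by $\max(s,t)$.

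Put $\Delta(s)=\delta(s,s,1;1,1)$ for $s\ge1$. This function is continuous and strictly increasing. Let $s_0=\max(1,\Delta(1))$ and $s_1=\max(s_0,\Delta(s_0))$.

Take three unit-weight points at mutual dissimilarity $1$. After one contraction, the remaining linkage is $\Delta(1)/r(2,1)$. This equals $s_0$ under either hypothesis. Indeed, if $\sigma=0$, then $r\equiv1$ and $\Delta(1)\ge1$ by (5). If $\mathcal A$ is impartial, then $\Delta(1)=r(2,1)\le1$.

Add a unit-weight point at dissimilarities $s_0,s_0,s$ from the three, where $s>s_1$. By (5), the three points may be contracted in any order. Starting with $\{1,2\}$, and starting with $\{2,3\}$, gives
$$\delta\big(s,s,\Delta(1);2,1\big)=\delta\big(s',s',\Delta(1);2,1\big),\qquad s'=\max(\Delta(s),s_0).$$
By strict monotonicity $s'=s$. So $\Delta(s)=s$ for $s>s_1$, and by continuity also for $s=s_1$.

If $\mathcal A$ is impartial, then $s_1=1$, so $r(2,1)=\Delta(1)=1$. Equation (6) then gives $r(2,2)=\Delta(1)=1$. Thus $\sigma=0$ under either hypothesis.

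It follows that $s_1=\Delta(\Delta(1))$. This is a fixed point of the injective map $\Delta$, so $\Delta(1)=1$. Hence $s_1=1$ and $\Delta$ is the identity.

Finally, since $r\equiv1$, equation (9) with $t=s$ holds for every $e>0$. So $\delta(s,s,z;a,b)$ depends on the weights only through $a+b$, and by scaling it does not depend on them at all. For $z>0$ it therefore equals $z\Delta(s/z)=s$. Hence $\delta=\max(s,t)$. ∎

### 6.3 Single-Linkage and Moat-Linkage

Throughout this subsection $M=\min$. For $z>0$, define
$$u^{a,b}_z(s)=\lim_{t\to\infty}\delta(s,t,z;a,b).$$
The domain is the interval of all $s$ such that $s/r(a,c)\ge z/r(a,b)$ for some $c$. Write $u^{a,b}=u^{a,b}_1$. By Lemma 4, $u_z^{a,b}(s)=z\,u^{a,b}(s/z)$, and scaling $(a,b)$ does not change the map.

**Lemma 12.** *These maps are finite, continuous and strictly increasing, and $u_z^{a,b}(s)/s\to1$ as $s\to\infty$. They satisfy the following.*

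1. *$\delta(s,t,z;a,b)=\min\big(u_z^{a,b}(s),\,u_z^{b,a}(t)\big)$.*
2. *$u_z^{a,b}$ and $u_{z'}^{c,e}$ commute at $s$ whenever $s/r(a,c)\ge\max\big(z/r(a,b),\,z'/r(c,e)\big)$.*
3. *Let points $1,2,3$ have weights $a,b,c$ and positive dissimilarities, and let both $\{1,2\}$ and $\{2,3\}$ be reciprocal. Let $z'$ and $z''$ be the dissimilarities left after contracting $\{1,2\}$ and $\{2,3\}$, respectively. Then*
$$u^{a,b+c}_{z''}(s)=u^{a+b,c}_{z'}\big(u^{a,b}_{d(1,2)}(s)\big), \tag{10}$$
*provided that $s/r(a,e)\ge\max\big(z'/r(a+b,c),\,z''/r(a,b+c)\big)$ for some $e$.*

*Proof.* For large $R$, equation (7) gives
$$\delta(s,t,z;a,b)=\min\big(\delta(s,R,z;a,b),\,\delta(R,t,z;a,b)\big).$$
Letting $R\to\infty$ proves (1).

As $s\to\infty$, we have $\delta(s,2s,z;a,b)/s=\delta(1,2,z/s;a,b)\to1$. On the other hand, $u_z^{b,a}(2s)/s\ge\delta(2,2,z/s;a,b)\to2$. So (1) gives $u_z^{a,b}(s)/s\to1$. The map is non-decreasing, so it is finite everywhere.

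On any bounded part of its domain, (1) shows that $u_z^{a,b}(s)=\delta(s,R,z;a,b)$ for all large $R$. By Lemma 4, the map is continuous and strictly increasing.

For (2), apply Lemma 5(1) to pairs of weights $a,b$ and $c,e$. Put the points of weights $a$ and $c$ at dissimilarity $s$, and make the other three dissimilarities between the pairs large. For (3), apply Lemma 5(2) with a point $o$ of weight $e$ that is at dissimilarity $s$ from $1$ and far from $\{2,3\}$. The contractions are reciprocal by (5). ∎

**Lemma 13.** *Let $u=u^{a,b}$, where either $a=b=1$ or $\sigma=0$.*

1. *If $s_0\ge1$ is not a fixed point of $u$, then no larger number is.*
2. *If $\sigma=0$, then either $u$ is the identity or $u(s)>s$ for all $s\ge1$.*

*Proof.* Put $u_k(s)=k\,u(s/k)$. By Lemma 12(2), $u$ commutes with $u_k$ on $[1,\infty)$ for $0<k\le1$. Since $u$ is injective, a number $s\ge1$ is fixed by $u_k$ if and only if $u(s)$ is. Equivalently, $s/k$ is fixed by $u$ if and only if $u(s)/k$ is.

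(1) Suppose $\theta$ is the least fixed point above $s_0$, and let $s_0<s<\theta$. Taking $k=s/\theta$, and then $k=u(s)/\theta$, shows that $\theta u(s)/s$ and $\theta s/u(s)$ are both fixed. For $s$ near $\theta$, one of them lies in $(s_0,\theta)$. This is a contradiction.

(2) The domain is $[1,\infty)$, and $u(s)\ge s$ by (5). If the claim fails, then by (1) the fixed points form a bounded interval $[1,\theta]$. By commutation, $u_{1/2}(\theta)=u(2\theta)/2$ is also fixed. But it exceeds $\theta$. ∎

**Lemma 14.** *If $\sigma=0$, then $\mathcal A$ is single-linkage.*

*Proof.* Apply (10) with $d(1,2)=d(2,3)=1$ and $d(1,3)=t\ge1$. It holds for $s\ge\max(z',z'')$, where
$$z'=\min\big(u^{a,b}(t),u^{b,a}(1)\big),\qquad z''=\min\big(u^{b,c}(1),u^{c,b}(t)\big).$$

Suppose $u=u^{1,1}$ is not the identity, so that $u(s)>s$ for all $s\ge1$. Take $a=b=c=1$ and $t=1$, so that $z'=z''=u(1)$. Call this value $z$. At $s=z$, equation (10) gives
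$$u^{1,2}_z(z)=u^{2,1}_z(u(z))>u^{2,1}_z(z).$$
Hence $u^{1,2}(1)>u^{2,1}(1)$.

Now take $(a,b,c)=(1,1,2)$. Then $z'=u(1)$ for every $t$, so the right side of (10) does not depend on $t$. But $z''$ equals $u^{2,1}(1)$ at $t=1$, and equals $u^{1,2}(1)$ for large $t$. So, for large $s$, the ratio $u^{1,3}(s)/s$ is unchanged when $s$ is multiplied by $u^{1,2}(1)/u^{2,1}(1)>1$. This ratio tends to $1$, so it equals $1$ for large $s$. Then (10) reads $s=u^{2,2}_{z'}(u(s))\ge u(s)>s$, a contradiction.

So $u^{a,a}$ is the identity for every $a$. By (10) and Lemma 13(2), $u^{a,b+c}$ is the identity if and only if both $u^{a+b,c}$ and $u^{a,b}$ are. One direction shows inductively that $u^{a,(2^n-1)a}$ is the identity for all $n\ge1$. The other direction then shows that every $u^{a,b}$ is. By Lemma 12(1), $\delta=\min(s,t)$. ∎

In the remaining case $M$ has no finite exponent, and the exponent $p$ must be recovered from the way the maps commute.

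**Lemma 15.** *If $\sigma>0$ and $\mathcal A$ is impartial, then $\mathcal A$ is a moat-linkage.*

*Proof.* For $a<a'$, put $U_{a,a'}=u^{a,\,a'-a}_{r(a,\,a'-a)}$. This map describes a contraction at linkage $1$ that raises the weight from $a$ to $a'$.

**Step 1: For all $c$, we have $U_{a,a'}(r(a,c))=r(a',c)$.**

Apply (10) to three points with all linkages equal to $1$. By (6), this gives $U_{a,a''}=U_{a',a''}\circ U_{a,a'}$ for $a<a'<a''$.

By (5), $U_{a,a'}(r(a,c))\ge r(a',c)$ in all cases. Equality holds for $a'=2a$ by (6) and Lemma 12(1), and hence for $a'=2^na$. A strict inequality at some $a'<2^na$ would remain strict after applying $U_{a',2^na}$. So equality always holds.

**Step 2: The exponent.**

Let $u=u^{1,1}=U_{1,2}$ and $u_k=u_k^{1,1}$. By Step 1, $u(u(1))=r(2,2)=2^{-\sigma}<1$, so $u(1)<1$. By Lemma 13(1) and continuity, $u(s)<s$ for all $s\ge1$.

Let $g$ be the inverse of $u$, restricted to $[1,\infty)$. Then $g(s)>s$, the iterates of any point tend to infinity, and $g(s)/s\to1$. The map $g_k(s)=k\,g(s/k)$ inverts $u_k$. By injectivity, commutation passes to inverses, so $g$ and $g_k$ commute on $[1,\infty)$ for $k\le1$.

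Let $N(R)$ be the number of $n\ge0$ with $g^n(1)\le R$. Then $N$ is non-decreasing and unbounded, and
$$N\big(g_k(s)/k\big)=N(s/k)+1\qquad(s\ge k). \tag{11}$$

Fix $k\le1$ and put $N_n=N(g_k^n(1))$. Then $g^{N_n-1}(1)\le g_k^n(1)<g^{N_n}(1)$. Since the maps commute and are increasing,
$$N_n+N_j-1\le N_{n+j}\le N_n+N_j.$$
By subadditivity of $N_n$ and superadditivity of $N_n-1$, the ratio $N_n/n$ has a limit $\tau(k)$, and
$$\frac{N_n-1}{n}\le\tau(k)\le\frac{N_n}{n}\qquad\text{for all }n\ge1.$$
In particular $\tau(k)>0$.

If $g_k^n(1)\le R<g_k^{n+1}(1)$, then $N_n\le N(R)\le N_{n+1}$, and $N(R/k)=n+O(1)$ by (11). So $N(R)/N(R/k)\to\tau(k)$ as $R\to\infty$. Hence $\tau$ is multiplicative and non-decreasing, which gives $\tau(k)=k^p$ for some $p\ge0$.

For small $k$ we have $g_k^2(1)<g(1)$, so $N_2=1$ and $\tau(k)\le\frac12$. Thus $p>0$, and
$$\lim_{R\to\infty}N(sR)/N(R)=s^p\qquad\text{for all }s>0. \tag{12}$$

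**Step 3: For $U=U_{a,a'}$, the difference $U(s)^p-s^p$ is constant.**

Let $r(a,c)\le s<t$. By Lemma 12(2), $U$ commutes with $u_k^{c,c}=u_k$ on $[s,\infty)$ for all small $k$. So it also commutes with $g_k$ there.

Choose $n$ with $g_k^n(s)\le t<g_k^{n+1}(s)$. Applying $U$ gives $g_k^n(U(s))\le U(t)<g_k^{n+1}(U(s))$. By (11), both
$$N(t/k)-N(s/k)\qquad\text{and}\qquad N(U(t)/k)-N(U(s)/k)$$
belong to $\{n,n+1\}$. Divide by $N(1/k)$ and let $k\to0$. By (12), $t^p-s^p=U(t)^p-U(s)^p$.

**Step 4: The rule.**

By Steps 1 and 3, $r(a',c)^p-r(a,c)^p$ does not depend on $c$. Since $r$ is symmetric, $r(a,c)^p=f(a)+f(c)$ with $f(a)=r(a,1)^p-\frac12$. Taking $c=a$ gives $f(a)=1/(2a^\kappa)$, where $\kappa=p\sigma>0$.

So $U_{a,a'}(s)^p=s^p+f(a')-f(a)$. By homogeneity,
$$u_z^{a,b}(s)^p=s^p+\frac{z^p}{f(a)+f(b)}\big(f(a+b)-f(a)\big).$$
With Lemma 12(1), this is the rule (4). Thus $r$ and $\delta$ are those of $(p,\kappa)$-moat-linkage. ∎

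### 6.4 Proof of Theorem 3.1

The named algorithms have the stated properties by Lemmas 1 and 2. We check their categories.

Single-linkage and complete-linkage do not use the weights. For $p$-Ward we have $\sigma=1/p$, and for moat-linkage $\sigma=\kappa/p$. Both are weight sensitive by Lemma 7.

For finite $p$, $p$-average-linkage has $\sigma=0$, so it is not weight sensitive. To see that it is not weight robust, take
$$d(x,y)=1,\quad d(x,v)=2,\quad d(y,v)=4,\quad d(v,q)=3,\quad d(x,q)=d(y,q)=5.$$
The second merge depends on whether $M_p(2,4;w(x),w(y))$ is below or above $3$, and both cases occur.

Conversely, suppose $\mathcal A$ is not weight sensitive. Then $\sigma=0$ by Lemmas 6 and 7. By Lemmas 9, 10, 11 and 14, $\mathcal A$ is $p$-average-linkage for some $-\infty\le p\le\infty$. This proves parts 1 and 2.

If $\mathcal A$ is weight sensitive and impartial, then $\sigma>0$. Lemma 11 excludes $M=\max$, and part 3 follows from Lemmas 9, 10 and 15. ∎

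## 7 Singling Out the Classical Methods

### 7.1 Negligible Points

The next property is a limiting form of Wright's axiom on points of zero mass [26].

**Definition 6 (Negligible Points).** An algorithm *ignores negligible points* if the following holds for every data set with positive dissimilarities and every point $v$. When $w(v)$ is made small enough, deleting $v$ from any output leaves an output on $X\setminus\{v\}$.

**Theorem 7.1.** *A scale-invariant, aggregating, impartial, linkage-based algorithm ignores negligible points if and only if it is $p$-average-linkage with $p$ finite, or $p$-Ward.*

*Proof.* For these two families, $\ell(A\cup\{v\},B)\to\ell(A,B)$ as $w(v)\to0$. Consider a sequence of merges that is a run for arbitrarily small $w(v)$. Delete $v$ and the merge that absorbs it. Passing to the limit shows that what remains is a run on $X\setminus\{v\}$. There are finitely many sequences of merges, so the property holds.

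By Theorem 3.1, it remains to exclude single-, complete- and moat-linkage. In the examples below, read $d^p$ for $d$ in the case of moat-linkage. Take unit-weight points with $d(y,y')=2$, $d(x,y)=3$ and $d(x,y')=10$. The only output contains $\{y,y'\}$. Add a point $v$ of any weight at most $1$.

For single-linkage and moat-linkage, put $v$ at dissimilarity $1$ from $x$ and $y$, and $10$ from $y'$. Then every output contains $\{x,y,v\}$. For complete-linkage, put $v$ at dissimilarity $1$ from $y'$, and $10$ from $x$ and $y$. Then the output contains $\{x,y\}$. In each case, deleting $v$ leaves the cluster $\{x,y\}$. ∎

### 7.2 Fixing the Exponent

The last property is an output version of a condition that Puzicha, Hofmann and Buhmann [22] imposed on objective functions.

**Definition 7 (Shift Invariant).** An algorithm is *shift invariant* if, on unit-weight data, its outputs do not change when the same positive constant is added to all dissimilarities between distinct points.

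**Theorem 7.2.** *Among the linkage-based algorithms that are scale invariant, shift invariant and aggregating:*

1. *Average-linkage (UPGMA [24]) is the only one that is weight considering.*
2. *Ward's method, in the form $1$-Ward, is the only one that is weight sensitive, is impartial and ignores negligible points.*

*Proof.* For both algorithms, the recurrences in Lemma 1 show that a shift adds the same constant to every linkage. So both are shift invariant.

By Theorems 3.1 and 7.1, it remains to show that shift invariance forces $p=1$. On unit weights, the normalized linkage from a reciprocal pair to a third point is
$$F(s,t,z)=M_p(s,t;1,1)\qquad\text{or}\qquad F(s,t,z)=\Big(\frac{2s^p+2t^p-z^p}{3}\Big)^{1/p},$$
for $p$-average-linkage and $p$-Ward respectively. As in Lemma 4, now with $w(q)=1$, this is the value of $d(v,q)$ at which the outputs switch. So shift invariance gives
$$F(s,t,z)=F(s+\lambda,t+\lambda,z+\lambda)-\lambda .$$
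As $\lambda\to\infty$, the right side tends to $(s+t)/2$ or $(2s+2t-z)/3$, respectively. Evaluating at $(1,2,0)$ in the first case, and at $(1,1,0)$ in the second, gives $p=1$. ∎

### 7.3 The Role of Each Property

None of the three properties of Section 3 can be dropped from Theorem 3.1.

- **Aggregation.** The mean of the single- and complete-linkage functions gives a third weight-robust algorithm. It is scale invariant and impartial.
- **Scale invariance.** Average-linkage applied to $e^d-1$ is aggregating, impartial and weight considering. Its rule is not homogeneous, so it is not $p$-average-linkage.
- **Impartiality.** The linkage $\sum_{x\in A,\,y\in B}w(x)w(y)d(x,y)$ is scale invariant, and it is aggregating by the proof of Lemma 1. It has $\sigma=2$, so it is weight sensitive. It fails (6), so it belongs to none of the three families.

## 8 Conclusion

The categories of [2] were introduced to describe algorithms. We have shown that they also characterize them, once a linkage-based algorithm is required to be scale invariant and to treat a merged pair as a weighted point. Weight robustness leaves single-linkage and complete-linkage, and weight consideration leaves average-linkage up to an exponent. Weight sensitivity with impartiality leaves Ward's method up to an exponent, together with moat-linkage.

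Two questions remain open. We have not classified the weight-sensitive algorithms that fail impartiality, although the proof of Lemma 10 determines their contraction rule whenever $M$ has a finite exponent. Also, our proofs use arbitrary dissimilarities, and we do not know whether the list grows when the properties are required only on metric or Euclidean data.
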